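# How fuzzy must a self-sufficient linear memory be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shankar and Howard proposed an ideal memory that divides the past into disjoint bins of geometrically growing width, and imitated it with leaky integrators whose bins overlap. We ask how close any imitation can come. Consider a finite, stable, linear, time-invariant network with a scalar input in continuous time. Let $\Lambda$ be the logarithmic range of timescales over which it retains hyperbolically weighted averages of the past. Let $V$ be the variance of log-lag under a node's squared kernel, summed over all its state variables. We prove that $V\ge\lambda\Lambda/4$, where $\lambda$ is the least eigenvalue of their correlation matrix under white noise. The constant is optimal for every $\lambda\in(0,1]$, and is approached by geometrically spaced leaky integrators with a new readout. For long ranges and small relative smear $w$, uncorrelated nodes must therefore number about $\Lambda/(4w^2)$, whereas $\Lambda/(2w)$ nodes suffice if neighbors may be correlated. We also determine the tradeoff between smear and total redundancy, allowing hidden state variables, to within a factor of 5.

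## I. Introduction

A learner facing a signal with no characteristic timescale has reason to remember recent events precisely and old events coarsely. Shankar and Howard [1] expressed this in an *ideal fuzzy buffer*, whose nodes average the past over disjoint bins of geometrically growing width. The buffer cannot be updated from its own contents and the present input, so it is not *self-sufficient*. They replaced it with a bank of leaky integrators followed by an approximate inverse Laplace transform. This memory is self-sufficient, but its bins overlap and its nodes are redundant. They balanced the redundancy against information loss by tuning two parameters.

Is the redundancy a defect of that readout, or is it the price of self-sufficiency? A different network, perhaps with oscillating modes or dense connections, might have nodes as sharp as the ideal bins and equally uncorrelated.

We show that no linear time-invariant network does. Suppose a memory spends one node on each factor $e^h$ of timescale, with $h$ small. The ideal bins have relative smear about $h/\sqrt{12}$. For a self-sufficient network with uncorrelated state variables, the best possible smear is about $\sqrt h/2$. A correlation near $1/2$ between neighbors brings it down to $h/2$. The lower bound holds for every connectivity, and both upper bounds use the integrators of [1].

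The paper is organized as follows. Section II states the tradeoff and derives the lower bounds. Section III constructs memories that approach them. Section IV gives a lower bound in discrete time and relates it to forecasting and to the shift register. Earlier work is discussed in section V.

## II. Optimal smear–redundancy tradeoff

A self-sufficient linear memory is a network

$$\dot{\mathbf x}(\tau)=A\mathbf x(\tau)+\mathbf b\,v(\tau),$$

where $v$ is a scalar input and $A$ is a real $n\times n$ matrix whose eigenvalues have negative real parts. We assume that the components of $e^{At}\mathbf b$ are linearly independent, since dependent state variables can be deleted. They span an $n$-dimensional space $K\subset L^2(0,\infty)$. Let $P$ project onto $K$, and let $Q$ project onto its complement $K^\perp$ in $L^2(0,\infty)$. Operator norms are Hilbert–Schmidt norms unless stated otherwise.

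The *nodes* are $N\le n$ linear readouts of the state,

$$T_j(\tau)=\int_0^\infty\psi_j(t)\,v(\tau-t)\,dt,\qquad \psi_j\in K,\quad \|\psi_j\|=1 .$$

The kernels may take either sign. We attach three kinds of quantity to a memory.

**Smear.** Write $y=\ln t$. Let $u_j$ and $\sigma_j^2$ be the mean and variance of $y$ under the density $\psi_j(t)^2$. The total smear $V$ and the typical relative smear $w$ are given by

$$V=\sum_j\sigma_j^2=Nw^2 .$$

**Redundancy.** As in [1], we use the correlations $\rho_{ij}=\langle\psi_i,\psi_j\rangle$ between nodes driven by white noise. Let $S=\sum_j\psi_j\langle\psi_j,\cdot\rangle$ have orthonormal eigenvectors $\phi_1,\dots,\phi_n$ in $K$, with eigenvalues $\lambda_1,\dots,\lambda_n$. When $N=n$ these are the eigenvalues of $(\rho_{ij})$. The least eigenvalue measures the worst redundancy. The total redundancy is

$$R=\sum_{\mu\le n}(1-\lambda_\mu)^2=\sum_{i\ne j}\rho_{ij}^2+(n-N).$$

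Thus each hidden state variable counts as one unit. We call the memory *non-redundant* if $R=0$.

**Range.** A signal with weak long range correlations is forecast a time $x$ ahead by weighting its past with $k_x(t)=1/(t+x)$. Section IV makes this precise. The memory retains the fraction $\|Pk_x\|^2/\|k_x\|^2$ of this average, and $\|k_x\|^2=1/x$. Its range is

$$\Lambda=\int_0^\infty\frac{\|Pk_x\|^2}{\|k_x\|^2}\,d\ln x=\sum_{\mu\le n}\Lambda(\phi_\mu),\qquad \Lambda(\psi)=\int_0^\infty\langle k_x,\psi\rangle^2dx .$$

A memory that retains 99% of each average with $x_{\min}\le x\le x_{\max}$ has $\Lambda\ge0.99\ln(x_{\max}/x_{\min})$. Some of this range may reside in components that the nodes barely express. The *expressed range* discounts them:

$$\Lambda_*=\sum_{\mu\le n}\min(\lambda_\mu,1)\,\Lambda(\phi_\mu)\le\Lambda .$$

The two ranges agree for a non-redundant memory.

**Result 1.** *Let $0<\lambda\le1$. Every self-sufficient linear memory with all $\lambda_\mu\ge\lambda$ satisfies*

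$$V\ge\frac{\lambda\Lambda}{4}.\tag{1}$$

*The infimum of $V/\Lambda$ over these memories is exactly $\lambda/4$.*

**Result 2.** *For $r\ge0$, let $F(r)$ be the infimum of $V/\Lambda_*$ over self-sufficient linear memories with $R\le r\Lambda_*$. Then $F(0)=1/4$, and for $r>0$*

$$\frac1{4+4\pi\sqrt r+5\pi^2r}\;\le\;F(r)\;\le\;\min\left\{\frac14,\ \frac4{9\pi^2r}+\frac1{108\pi^2r^2}\right\}.\tag{2}$$

The two sides of eq. 2 differ by a factor less than 5. To check this, use the first upper bound for $r\le1/5$ and the second for $r\ge1/5$. In each case the ratio is largest at $r=1/5$, where it is below $4.9$.

### A. Deriving the constraint of self-sufficiency

Extend kernels by zero to negative lags, and let

$$(H\psi)(t)=\mathrm{p.v.}\int\frac{\psi(t')}{t-t'}\,dt'.$$

This is $\pi$ times the Hilbert transform. It is antisymmetric on $L^2(\mathbb R)$, and $\|H\psi\|=\pi\|\psi\|$. Let $Q_-$ project onto negative lags. Since $(H\psi)(-x)=-\langle k_x,\psi\rangle$, we have

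$$\Lambda(\psi)=\|Q_-H\psi\|^2.\tag{3}$$

Integrating over $x$ first gives a second expression,

$$\Lambda(\psi)=\iint\psi(t)\psi(t')\,\frac{\ln t-\ln t'}{t-t'}\,dt\,dt'=2\langle y\psi,H\psi\rangle ,\tag{4}$$

whenever $y\psi\in L^2$. For the last equality, restrict to $|t-t'|>\epsilon$, use antisymmetry, and let $\epsilon\to0$. The double integral converges absolutely by eq. 3 applied to $|\psi|$.

We will also use log-time, in which a kernel is represented unitarily by $e^{y/2}\psi(e^y)$. Let $\hat\psi(\xi)$ be the Fourier transform of this function. The kernel in eq. 4 becomes convolution with $y/(2\sinh(y/2))$, so

$$\Lambda(\psi)=\frac1{2\pi}\int\frac{\pi^2}{\cosh^2\pi\xi}\,|\hat\psi(\xi)|^2d\xi .\tag{5}$$

These identities hold for any kernel. Self-sufficiency enters through one further identity: $H$ carries exactly as much of $K$ into the forgotten past $K^\perp$ as it carries into the future. That is,

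$$\|QHP\|^2=\|Q_-HP\|^2=\Lambda.\tag{6}$$

To prove this, let $D(z)=\det(z-A)$. The Laplace transforms of the elements of $K$ have the form $p/D$ with $\deg p<n$, and by dimension every real $p$ occurs. Define $J$ on $L^2(\mathbb R)$ by its action on transforms along the imaginary axis,

$$G(z)\mapsto B(z)G(-z),\qquad B(z)=\frac{D(-z)}{D(z)} .$$

Since $|B|=1$ on that axis, $J$ is orthogonal. It sends $p(z)/D(z)$ to $p(-z)/D(z)$, so $JK=K$.

The image of $L^2(-\infty,0)$ under $J$ consists of the causal functions whose transforms vanish at the $n$ zeros of $B$, counted with multiplicity. This image has codimension $n$ in $L^2(0,\infty)$ and is orthogonal to $JK=K$. It therefore equals $K^\perp$.

Finally, $JH=-HJ$, because $H$ commutes with the filter $B$ and anticommutes with time reversal. Hence $J(Q_-HP)J^{-1}=-QHP$, and eq. 6 follows from eq. 3.

### B. Deriving the sharp bound

Sum eq. 4 over the $\phi_\mu$, and split each inner product between $K$ and $K^\perp$. The part in $K$ pairs the symmetric matrix $PyP$ with the antisymmetric matrix $PHP$, so it vanishes. By eq. 6,

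$$\Lambda=2\sum_{\mu\le n}\langle Qy\phi_\mu,QH\phi_\mu\rangle\le2\|QyP\|\sqrt\Lambda.\tag{7}$$

Since $Q\psi_j=0$, we also have

$$V=\sum_j\|(y-u_j)\psi_j\|^2\ge\sum_j\|Qy\psi_j\|^2=\sum_{\mu\le n}\lambda_\mu\|Qy\phi_\mu\|^2\ge\lambda\|QyP\|^2.\tag{8}$$

Together these give eq. 1.

### C. Deriving the bound for total redundancy

A single hidden state variable makes the least eigenvalue zero, so Result 2 needs a finer argument. Extend the $\phi_\mu$ by an orthonormal basis of $K^\perp$, with $\lambda_\mu=0$ for $\mu>n$. Write $y_{\mu\nu}$ and $H_{\mu\nu}$ for matrix elements. Double sums run over ordered pairs with $\lambda_\mu\ne\lambda_\nu$, so at least one index is at most $n$.

**The smear controls the matrix elements of $y$.** Let $\Phi$ and $\Xi$ have columns $\psi_j$ and $(y-u_j)\psi_j$. Then $\|\Xi\|^2=V$ and $yS-Sy=\Xi\Phi^T-\Phi\Xi^T$. Write $\Phi^T\phi_\nu=\sqrt{\lambda_\nu}\,o_\nu$, where the $o_\nu$ are orthonormal for $\lambda_\nu>0$ and are zero otherwise. With $\Xi_{\mu\nu}=\langle\phi_\mu,\Xi o_\nu\rangle$,

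$$(\lambda_\nu-\lambda_\mu)y_{\mu\nu}=\sqrt{\lambda_\nu}\,\Xi_{\mu\nu}-\sqrt{\lambda_\mu}\,\Xi_{\nu\mu}.$$

The Cauchy–Schwarz inequality gives

$$\sum_{\mu,\nu}\frac{(\lambda_\mu-\lambda_\nu)^2}{\lambda_\mu+\lambda_\nu}\,y_{\mu\nu}^2\le2V.\tag{9}$$

**Weighting the components.** Put

$$\alpha_\mu=\min(\sqrt{\lambda_\mu},1),\qquad \delta_\mu=1-\alpha_\mu^2,\qquad \chi_\mu=\tfrac12(3\alpha_\mu-\alpha_\mu^3).$$

For $\mu\le n$ let $c_\mu=\Lambda(\phi_\mu)$, and define $\Lambda'=\sum_{\mu\le n}(1-\delta_\mu^2)c_\mu$. Then $\Lambda'\ge\Lambda_*$. Since $\chi-(1-\delta^2)=\tfrac12\alpha(1-\alpha)^2(3+2\alpha)\ge0$, eq. 4 gives

$$\Lambda'\le\sum_{\mu\le n}\chi_\mu c_\mu=\sum_{\mu,\nu}(\chi_\mu-\chi_\nu)\,y_{\mu\nu}H_{\nu\mu}.$$

By eq. 9 and Cauchy–Schwarz,

$$\Lambda'^2\le4VZ,\qquad Z=\frac12\sum_{\mu,\nu}\kappa_{\mu\nu}H_{\mu\nu}^2,\qquad \kappa_{\mu\nu}=\frac{(\chi_\mu-\chi_\nu)^2(\lambda_\mu+\lambda_\nu)}{(\lambda_\mu-\lambda_\nu)^2}.\tag{10}$$

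The weights satisfy

$$\kappa_{\mu\nu}\le\tfrac54(\delta_\mu^2+\delta_\nu^2),\qquad\text{and}\qquad \kappa_{\mu\nu}\le(1+\delta_\mu/2)^2\ \text{ if }\lambda_\nu=0.\tag{11}$$

To see this, take $\lambda_\mu>\lambda_\nu$. The weight vanishes if $\lambda_\nu\ge1$. Otherwise it decreases as $\lambda_\mu$ grows beyond 1, so we may assume $\lambda_\mu\le1$. Put $s=\delta_\mu+\delta_\nu$ and $d=\delta_\nu-\delta_\mu$. Then

$$\sqrt{\kappa_{\mu\nu}}\le\frac{\chi_\mu-\chi_\nu}{\alpha_\mu-\alpha_\nu}=\frac{3s+(\alpha_\mu-\alpha_\nu)^2}{4}\le\frac{3s+d}4 .$$

The first bound follows from $(3s+d)^2\le10(s^2+d^2)=20(\delta_\mu^2+\delta_\nu^2)$. When $\alpha_\nu=0$ the difference quotient equals $1+\delta_\mu/2$, which gives the second.

**Using self-sufficiency.** From here on, single sums run over $\mu\le n$. Let $z_\mu=\|QH\phi_\mu\|^2$. Equations 3 and 6 give

$$\|PH\phi_\mu\|^2=\pi^2-c_\mu-z_\mu,\qquad \sum z_\mu=\sum c_\mu .$$

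Put $p=\sum\delta_\mu^2z_\mu$ and $q=\sum\delta_\mu^2c_\mu$. Then $\sum z_\mu=\Lambda'+q$, $\sum\delta_\mu^2\le R$ and $p\le\pi^2R$. Apply the first bound of eq. 11 to pairs within $K$, and the second to the remaining pairs:

$$\begin{aligned}Z&\le\tfrac54\sum\delta_\mu^2(\pi^2-c_\mu-z_\mu)+\sum(1+\delta_\mu/2)^2z_\mu\\&\le\Lambda'+\tfrac54\pi^2R-p-\tfrac14q+\sum\delta_\mu z_\mu .\end{aligned}$$

Moreover, $\sum\delta_\mu z_\mu\le\sqrt{p(\Lambda'+q)}\le\sqrt{p\Lambda'}+p+q/4$. Equation 10 now yields

$$V\ge\frac{\Lambda'^2}{4\Lambda'+4\pi\sqrt{\Lambda'R}+5\pi^2R}\ge\frac{\Lambda_*^2}{4\Lambda_*+4\pi\sqrt{\Lambda_*R}+5\pi^2R},\tag{12}$$

because the middle expression increases with $\Lambda'$. This is the lower bound in Result 2.

### D. Other measures of smear

The variance of $\ln t$ penalizes distant tails heavily, so one might suspect that eq. 1 depends on that choice. Up to a constant, it does not. Under the hypothesis of Result 1, for any centers $t_j>0$,

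$$\sum_j\int\min\{16,\ \ln^2(t/t_j)\}\,\psi_j(t)^2\,dt\ \ge\ \frac{\lambda\Lambda}{22}.\tag{13}$$

Since $\min\{16,\ln^2z\}\le17(z-1)^2$, the squared coefficients of variation of the lag under the densities $\psi_j^2$ also sum to at least $\lambda\Lambda/374$.

To prove eq. 13, let $U$ be multiplication by $t^{i/2}$, and put $\Delta=UPU^*-P$ and $\eta=\|QUP\|=\|QU^*P\|$. Antisymmetry gives

$$\operatorname{Tr}(\Delta H)=-i\sum_{\mu\le n}\iint\phi_\mu(t)\phi_\mu(t')\,\frac{\sin[\frac12\ln(t/t')]}{t-t'}\,dt\,dt'.$$

In log-time this kernel has multiplier $\pi\sinh\pi/(\cosh\pi+\cosh2\pi\xi)$. That is at least $\tanh(\pi/2)/\pi$ times the multiplier in eq. 5.

The blocks $P\Delta P=-PUQU^*P$ and $Q\Delta Q=QUPU^*Q$ each have trace norm $\eta^2$, and $\|Q\Delta P\|\le\eta$. By eq. 6,

$$\frac{\tanh(\pi/2)}\pi\,\Lambda\le|\operatorname{Tr}(\Delta H)|\le2\eta\sqrt\Lambda+2\pi\eta^2 .$$

This forces $\eta^2\ge\Lambda/88$. As in eq. 8, $\lambda\eta^2\le\sum_j\|(t^{i/2}-t_j^{i/2})\psi_j\|^2$. The last sum is at most a quarter of the left side of eq. 13, which completes the proof.

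## III. Constructing memories that approach the bounds

We keep the first layer of [1]: $N$ leaky integrators with rates $s_j=e^{-jh}$, so that $e^h$ is the ratio $1+c$ of that paper. Their normalized kernels $e_j(t)=\sqrt{2s_j}\,e^{-s_jt}$ are translates by $jh$, in log-time, of a single function $e$. Its transform satisfies

$$\hat e(\xi)=\sqrt2\,\Gamma(\tfrac12-i\xi),\qquad |\hat e(\xi)|^2=\frac{2\pi}{\cosh\pi\xi},$$

$$\ell(\xi):=\frac{\hat e'(\xi)}{\hat e(\xi)}=-\frac\pi2\tanh\pi\xi-i\operatorname{Re}\Psi(\tfrac12+i\xi),$$

where $\Psi$ is the digamma function.

Let $\Omega=2\pi/h$. For an $\Omega$-periodic function $g$, write $\langle g\rangle$ for its mean and $T(g)$ for the $N\times N$ Toeplitz matrix with entries $\langle g\,e^{i(j-k)h\xi}\rangle$. The correlation matrix of the integrators is $T(\gamma)$, where

$$\gamma(\xi)=\frac1h\sum_m|\hat e(\xi+m\Omega)|^2>0.$$

The frequencies $\xi+m\Omega$ are indistinguishable on the grid of rates. Give them the probabilities $p_m(\xi)=|\hat e(\xi+m\Omega)|^2/(h\gamma(\xi))$, and define

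$$\bar\ell(\xi)=\sum_mp_m\,\ell(\xi+m\Omega),\qquad \theta(\xi)=\sum_mp_m\,|\ell(\xi+m\Omega)-\bar\ell(\xi)|^2 .$$

Put $u=-\langle\operatorname{Im}\bar\ell\rangle$, and define $\beta$ by $\beta'=-u-\operatorname{Im}\bar\ell$ and $\beta(0)=0$. Since $\operatorname{Im}\bar\ell$ is even, $\beta$ is odd. It is also smooth and periodic.

Now choose any smooth, positive, even, $\Omega$-periodic function $a$ with $\langle a^2\rangle=1$. The readout is

$$\psi_j=\sum_ke_kW_{kj},\qquad W=T(\gamma)^{-1/2}\;e^{iT(\beta)}\;T(a^2)^{1/2}.\tag{14}$$

The first factor decorrelates the integrators. The second is a real orthogonal matrix that focuses each kernel on one lag. The third introduces the desired redundancy, so that the nodes have correlation matrix exactly $T(a^2)$. Since $W$ is invertible, the nodes form a self-sufficient network by themselves.

The appendix shows that, as $N\to\infty$ with $h$ and $a$ fixed,

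$$\limsup w^2\le\langle a'^2+\theta a^2\rangle,\qquad \frac RN\to\langle(1-a^2)^2\rangle,\tag{15}$$

$$\frac{\Lambda_*}{Nh}\to\frac\pi2\int_{\mathbb R}\frac{\min(a^2,1)\,p_0(\xi)}{\cosh^2\pi\xi}\,d\xi.\tag{16}$$

It also shows that, as $h\to0$,

$$\theta(\Omega/2+x)\to\frac{\pi^2}{4\cosh^2\pi x},\qquad \theta(\Omega/2+x)\le Ce^{-\pi|x|}\quad(|x|\le\Omega/2,\ h\le1).\tag{17}$$

In particular, $\theta$ has integral $\pi/2+o(1)$ over a period, so $\langle\theta\rangle\sim h/4$. This cost is concentrated at $\xi=\Omega/2$, the pattern in which neighboring nodes alternate in sign. Redundancy helps by suppressing that pattern.

### A. Correlating only neighbors

Take $a^2=1+(1-\lambda)\cos h\xi$. Neighboring nodes have correlation $(1-\lambda)/2$, all other pairs are uncorrelated, and every eigenvalue is at least $\lambda$. Direct calculation gives

$$a'^2\le\tfrac14h^2\,[1-(1-\lambda)\cos h\xi],\qquad a(\Omega/2+x)^2\le\lambda+\tfrac12h^2x^2 .$$

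Also $p_0\to1$ pointwise as $h\to0$, and $a\ge1$ for $|\xi|\le\Omega/4$. Letting $N\to\infty$ and then $h\to0$, eqs. 15–17 give

$$w^2\le(1+o(1))\,\frac{\lambda h+h^2}{4},\qquad \Lambda\ge\Lambda_*=(1+o(1))Nh,\tag{18}$$

where the $o(1)$ terms are uniform in $\lambda$. For fixed $\lambda$, this gives $V/\Lambda\le\lambda/4+o(1)$ and completes Result 1. Taking $\lambda=1$ gives $F(r)\le1/4$ for every $r\ge0$.

### B. Spending a given total redundancy

Let $\alpha(x)$ be smooth, even, positive, and equal to 1 outside a bounded interval. For small $h$, take $a(\Omega/2+x)$ proportional to $\alpha(x)$ on $|x|\le\Omega/2$. The normalizing factor is $1+O(h)$. In the same order of limits, eqs. 15–17 give

$$\limsup\frac V{\Lambda_*}\le\frac1{2\pi}\int\left[\alpha'^2+\frac{\pi^2\alpha^2}{4\cosh^2\pi x}\right]dx,\qquad \frac R{\Lambda_*}\to\frac1{2\pi}\int(1-\alpha^2)^2dx.\tag{19}$$

Both integrals are continuous in $\alpha-1$ in the Sobolev norm $H^1$, so we may approximate $\alpha=|\tanh(x/b)|$. For this profile the second quantity is $2b/(3\pi)$. Using $\alpha^2\le x^2/b^2$, the first is at most $2/(3\pi b)+1/(48b^2)$. Letting $b$ increase to $3\pi r/2$ completes Result 2.

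### C. Counting nodes

How many nodes are needed for expressed range $\Lambda_*$ and smear $w$? In the limit of long range followed by small $w$, the leading terms are as follows.

| Memory | Number of nodes |
|---|---|
| Ideal fuzzy buffer (not self-sufficient) | $\Lambda_*/(\sqrt{12}\,w)$ |
| Best non-redundant self-sufficient linear memory | $\Lambda_*/(4w^2)$ |
| Best self-sufficient linear memory | between $\Lambda_*/(2\pi w)$ and $\Lambda_*/(2w)$ |

For the first row, take $K$ to be the span of the bins. A bin of logarithmic width $h$ has $\sigma^2\sim h^2/12$ and, by eq. 4, $\Lambda(\psi)\sim h$. The second row follows from eqs. 1 and 18 with $\lambda=1$. The upper bound in the third row is eq. 18 with $\lambda=h^2$.

For its lower bound, note that the log-time kernel of eq. 4 lies between 0 and 1. Thus $\Lambda(\psi_j)$ is at most the squared $L^1$ norm of $\psi_j$ in log-time. Cauchy–Schwarz with the weight $\sigma_j^2+(y-u_j)^2$ bounds this by $2\pi\sigma_j$. Hence $\Lambda_*\le\sum_j\Lambda(\psi_j)\le2\pi Nw$.

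Any memory that comes within a constant factor of the ideal count must be redundant in proportion to its size. Suppose $N\le C\Lambda_*/w$ and $w\le1/(12C)$. Equation 12 implies $\Lambda_*^2\le V(6\Lambda_*+7\pi^2R)$, and the assumptions give $6V\le\Lambda_*/2$. Therefore

$$R\ge\frac{N}{14\pi^2C^2}.\tag{20}$$

## IV. Forecasting in discrete time

In discrete time the shift register is self-sufficient, non-redundant and perfectly sharp. We now show that any gain in range over it must be paid for.

Consider $\mathbf x_\tau=A\mathbf x_{\tau-1}+\mathbf b v_\tau$, with spectral radius below 1 and $n$ independent state variables. Lags are $t=0,1,\dots$ and horizons are $x=1,2,\dots$. Replace $\ln t$ by the harmonic number $y(t)=\sum_{m=1}^t1/m$, and put $\Lambda=\sum_x\|Pk_x\|^2$.

This range measures forecasting performance on the signals used in [1]. The unit-variance ARFIMA$(0,d,0)$ series has autocorrelation [2]

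$$\rho(m)=\frac{\Gamma(1-d)\,\Gamma(m+d)}{\Gamma(d)\,\Gamma(m+1-d)}.$$

For $m\ge1$, we have $\rho(m)/d\to1/m$ as $d\to0$, and $\rho(m)\le Cd\,m^{-3/4}$ when $0<d\le1/8$.

Fix a memory, and use the state variables with kernels $\phi_\mu$. Their covariance matrix tends to the identity. Their covariances with the value $x$ steps ahead, divided by $d$, tend to $\langle\phi_\mu,k_x\rangle$ and are uniformly $O(x^{-3/4})$. By dominated convergence, the variance explained by linear regression, summed over all horizons, is $d^2\Lambda+o(d^2)$.

Let $L(t)=\sum_x(t+x)^{-2}$. A shift register with $n$ nodes has range $\Lambda_{\rm SR}=\sum_{t<n}L(t)=\ln n+O(1)$.

**Result 3.** *Every such discrete-time memory with all $\lambda_\mu\ge\lambda$ and with $\Lambda\ge\Lambda_{\rm SR}$ satisfies*

$$V\ge\frac{\lambda\,(\Lambda-\Lambda_{\rm SR})^2}{4\Lambda}.\tag{21}$$

For the proof, use the bounded antisymmetric operator $(H\psi)(t)=\sum_{t'\ne t}\psi(t')/(t-t')$ on $\ell^2(\mathbb Z)$. Equation 3 is unchanged.

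The generating functions of $K$ are $p/D$ with $\deg p<n$, where now $D(z)=\det(I-zA)$. Put $B(z)=z^nD(1/z)/D(z)$, and let $J$ send $G(z)$ to $z^{-1}B(z)G(1/z)$. It maps $p/D$ to $z^{n-1}p(1/z)/D(z)$, and so preserves $K$. As before, it carries the negative lags onto $K^\perp$ and anticommutes with $H$. Thus eq. 6 holds.

For $t\ne t'$, the sum $\sum_xk_x(t)k_x(t')$ equals $(y(t)-y(t'))/(t-t')$. Only the diagonal is missing from eq. 4, which becomes

$$2\langle y\psi,H\psi\rangle=\Lambda(\psi)-\sum_tL(t)\psi(t)^2 .$$

The diagonal entries of $P$ lie in $[0,1]$ and sum to $n$. Since $L$ decreases, $\sum_tL(t)P_{tt}\le\Lambda_{\rm SR}$. Equation 7 therefore becomes $\Lambda-\Lambda_{\rm SR}\le2\|QyP\|\sqrt\Lambda$, and eq. 8 finishes the proof.

A memory that reaches exponentially long timescales has $\Lambda$ proportional to $n$. For such a memory, eq. 21 agrees asymptotically with eq. 1.

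## V. Discussion

These results support two choices made in [1]. Geometrically spaced leaky integrators are an asymptotically optimal first layer for Result 1, since no other connectivity improves its constant. Substantial redundancy is also necessary for a node count comparable to that of the ideal buffer, by eq. 20.

### A. Earlier work on networks with temporal memory

Shankar [3] derived the scale-invariant windows that a local mechanism can generate. Lindeberg [4] and Wu and Sepulchre [5] obtained serial and parallel arrangements of first-order filters from scale-space axioms. Hsu and Marzen [6] examined whether minimizing or equalizing the redundancy between leaky integrators explains their timescales. Our bounds instead range over all linear connectivities and readouts, and do not assume scale invariance.

The closest quantitative results concern a single kernel. Aldous and Shepp [7] showed that a phase-type density of order $n$ has squared coefficient of variation at least $1/n$. Battagliola and Peralta [8] showed that the optimum falls to about $\pi^2/n^2$ for densities with real poles and signed coefficients. François, Orvieto and Bach [9] found an uncertainty principle in which recalling one lag with $n$ states entails a relative width of order $1/n$. The obstruction in eq. 1 is collective. The same integrators support kernels of smear $h/2$, yet every orthonormal basis of their span has root mean square smear at least about $\sqrt h/2$.

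Recent bounds on the number of states needed to approximate or forecast long memory [10, 11] concern the best readout from the state. They do not depend on the basis chosen for $K$, and so do not address this obstruction.

Several of our tools are borrowed. The commutator argument is in the spirit of Battle's proof of the Balian–Low theorem [12]. The quantity $\|QyP\|^2$ and the choice of the phase $\beta$ come from the theory of maximally localized Wannier functions [13]. The map $J$ is the real form of the standard conjugation on a model space [14]. Equation 9 is the familiar bound of quantum Fisher information by variance [15], and $T(\gamma)^{-1/2}$ is Löwdin's orthogonalization [16]. To our knowledge, Results 1–3 and the use of eq. 6 to link smear with predictive range are new.

### B. Unaddressed issues

For $r>0$ we have determined $F(r)$ only to within a constant factor, which tends to $20/9$ as $r\to\infty$. We do not know whether optimizing eq. 19 gives the exact curve.

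Redundancy was measured under white noise, and smear was weighted by the squared kernel. Our construction allows kernels with negative lobes, and we make no claim of attainment by nonnegative windows. Nonlinear networks and networks driven by an external clock lie outside the model.

## VI. Conclusion

Self-sufficiency limits how sharply a linear time-invariant memory can divide up the past. In continuous time and without redundancy, each unit of logarithmic range costs at least one quarter of a unit of total variance in log-lag. Geometrically spaced leaky integrators approach this limit. Allowing neighbors to be correlated reduces the number of nodes per unit of range from order $w^{-2}$ to order $w^{-1}$, and that saving requires redundancy proportional to the number of nodes.

## Appendix: Smear and range of the constructed memory

### Many nodes

Write $M\simeq g$ if $\|M-T(g)\|^2=o(N)$. Then $\operatorname{Tr}M/N\to\langle g\rangle$. For continuous symbols, $T(g_1)T(g_2)\simeq g_1g_2$ (see [17]). Indeed, for trigonometric polynomials the difference has bounded rank and norm, and the general case follows by uniform approximation. More generally, symbols multiply whenever all factors but at most one are bounded in spectral norm.

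Let $Y=\operatorname{diag}(jh)$. Integration by parts gives $[Y,T(g)]=T(ig')$ for smooth $g$. If $g$ is real and $f$ is continuously differentiable on its range, then

$$f(T(g))\simeq f\circ g,\qquad [Y,f(T(g))]\simeq i(f\circ g)'.$$

For polynomials this follows from the product rule. For other $f$, approximate in $C^1$ and use $\|[Y,f(M)]\|\le\sup|f'|\,\|[Y,M]\|$, which is immediate in an eigenbasis of the Hermitian matrix $M$. Applying this to each factor in eq. 14 gives

$$W\simeq g,\qquad [Y,W]\simeq ig',\qquad g=\gamma^{-1/2}e^{i\beta}a .$$

Let $E$ and $\tilde E$ have columns $e_k$ and $(y-kh-u)e_k$. The functions $(y-jh-u)\psi_j$ are the columns of $\tilde EW+E[Y,W]$, so $V$ is at most the squared norm of this operator. The Gram and cross-Gram matrices of $E$ and $\tilde E$ are Toeplitz. Their symbols are continuous because $\hat e$ and $\hat e'$ decay exponentially. Expanding the norm gives

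$$\limsup\frac VN\le\Big\langle a^2\sum_mp_m\,\big|\ell(\xi+m\Omega)+iu+g'/g\big|^2\Big\rangle .$$

Now $\gamma'/(2\gamma)=\operatorname{Re}\bar\ell$, so the choice of $\beta$ makes $iu+g'/g=a'/a-\bar\ell$. The inner sum is therefore $\theta+(a'/a)^2$. This proves the first part of eq. 15. The second follows from $R=\|T(a^2)-I\|^2$.

By eq. 5, the quadratic form $\Lambda(\cdot)$ has matrix $T(\gamma\zeta)$ in the basis $e_k$, where

$$\zeta(\xi)=\sum_m\frac{\pi^2p_m(\xi)}{\cosh^2\pi(\xi+m\Omega)} .$$

The columns of $E\,T(\gamma)^{-1/2}e^{iT(\beta)}$ are an orthonormal basis of $K$. In this basis the form has a matrix $\simeq\zeta$, and $S$ has matrix $T(a^2)$. Hence $\Lambda_*/N\to\langle\min(a^2,1)\,\zeta\rangle$. Unfolding the sum over $m$ gives eq. 16.

### Closely spaced rates

Since $\theta$ is even and periodic, it suffices to take $0\le x\le\Omega/2$. Label the aliased frequencies as $\xi_m=x+(m-\tfrac12)\Omega$, with probabilities $\pi_m$ proportional to $1/\cosh\pi\xi_m$. The smallest in modulus is $\xi_0$. The gaps $d_m=|\xi_m|-|\xi_0|$ equal $2x+(m-1)\Omega$ for $m\ge1$, and $|m|\Omega$ for $m\le-1$. Also $\pi_m\le2e^{-\pi d_m}$.

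The real part of $\ell$ is bounded. Its imaginary part is even, and is Lipschitz because $|\Psi'(\tfrac12+i\xi)|\le\pi^2/2$. Thus $|\ell(\xi_m)-\ell(\xi_0)|\le C(1+d_m)$, and for $h\le1$

$$\theta(\Omega/2+x)\le\sum_{m\ne0}\pi_m|\ell(\xi_m)-\ell(\xi_0)|^2\le C'\sum_{m\ne0}e^{-\pi d_m/2}\le C''e^{-\pi x}.$$

For fixed $x$, the same estimate shows that only $m=0$ and $m=1$ contribute as $h\to0$. Their probabilities satisfy $\pi_1/\pi_0\to e^{-2\pi x}$. Since $\operatorname{Re}\Psi(\tfrac12+i\xi)=\ln|\xi|+o(1)$, we have $\ell(\xi_1)-\ell(\xi_0)\to-\pi$. The limiting variance is

$$\frac{\pi^2e^{-2\pi x}}{(1+e^{-2\pi x})^2}=\frac{\pi^2}{4\cosh^2\pi x},$$

which proves eq. 17.

## References

1. K. H. Shankar and M. W. Howard, Optimally fuzzy temporal memory, *J. Mach. Learn. Res.* **14**, 3785 (2013); arXiv:1211.5189.
2. J. R. M. Hosking, Fractional differencing, *Biometrika* **68**, 165 (1981).
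3. K. H. Shankar, Generic construction of scale-invariantly coarse grained memory, arXiv:1406.3185.
4. T. Lindeberg, Time-causal and time-recursive spatio-temporal receptive fields, *J. Math. Imaging Vis.* **55**, 50 (2016).
5. D. Wu and R. Sepulchre, A scale-space theory of memory, arXiv:2611.12316.
6. A. Hsu and S. E. Marzen, Time cells might be optimized for predictive capacity, not redundancy reduction or memory capacity, arXiv:2010.00504.
7. D. Aldous and L. Shepp, The least variable phase type distribution is Erlang, *Stochastic Models* **3**, 467 (1987).
8. M. L. Battagliola and O. Peralta, Least variable matrix-exponential distributions with real spectrum, arXiv:2608.29143.
9. A. François, A. Orvieto and F. Bach, An uncertainty principle for linear recurrent neural networks, arXiv:2502.09287.
10. Y. Cao, Optimal decay spectra for linear recurrences, arXiv:2604.07658.
11. Y. Song, The cost of long memory: state, context, and stability complexity in sequence models, arXiv:2610.08816.
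12. G. Battle, Heisenberg proof of the Balian–Low theorem, *Lett. Math. Phys.* **15**, 175 (1988).
13. N. Marzari and D. Vanderbilt, Maximally localized generalized Wannier functions for composite energy bands, *Phys. Rev. B* **56**, 12847 (1997).
14. S. R. Garcia, J. Mashreghi and W. T. Ross, *Introduction to Model Spaces and their Operators* (Cambridge University Press, 2016).
15. S. L. Braunstein and C. M. Caves, Statistical distance and the geometry of quantum states, *Phys. Rev. Lett.* **72**, 3439 (1994).
16. P.-O. Löwdin, *J. Chem. Phys.* **18**, 365 (1950).
17. R. M. Gray, Toeplitz and circulant matrices: a review, *Found. Trends Commun. Inf. Theory* **2**, 155 (2006).
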